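# Online Convex Optimization with Noisy Quantum Evaluation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact quantum evaluation oracle can replace a gradient oracle in online convex optimization, because a few high-precision queries reveal the gradient. We prove that, up to an additive term in the regret, the same holds for a noisy oracle whose output is one random bit with mean $f_t(x)$. The losses are arbitrary convex functions chosen by an oblivious adversary, each oracle is available for one round only, and the player also pays the loss at the points it queries.

With $O(q)$ queries per round, our algorithm attains the full-information regret bound of mirror descent, for any regularizer, plus $\tilde O(n^4T^{1/q})$. Thus $O(1)$ noisy queries give the leading term $DG\sqrt T$ for Lipschitz losses and $O(\sqrt{nT\log T})$ for bounded losses. With $O(\log T)$ queries per round, strongly convex and exp-concave losses have regret polylogarithmic in $T$, whereas classical players suffer $\tilde\Omega(\sqrt T)$. The advantage requires quantum memory across rounds. If that memory lasts $M$ rounds, the optimal regret for strongly convex losses is $\sqrt{T/M}$, up to factors polynomial in $n$ and $\log T$.

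## 1 Introduction

Online convex optimization (OCO) models repeated decisions in a changing environment. Its difficulty depends on the feedback. Gradients allow dimension-free regret $O(\sqrt T)$, and regret $O(\log T)$ under strong convexity [1]. Noisy function values force regret $\Omega(n\sqrt T)$ in dimension $n$, even under strong convexity [2].

He, Yang, Zhang and Li [3] asked whether quantum queries close the gap between values and gradients, and showed that they do for an exact evaluation oracle. In every round their algorithm extracts a gradient by Jordan's method [4], which relies on high precision. Often, however, a loss is the mean of a simulation or the acceptance probability of a circuit. A constant number of queries to such an oracle does not determine even one function value accurately. Amplitude estimation helps when the same loss can be queried many times, but an adversarial loss disappears after one round.

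In this paper we show that noisy quantum values nevertheless recover the regret of exact gradients, up to an additive term. The player never learns an individual gradient. Each loss adds a small phase to registers that are kept unmeasured for many rounds. Measuring a register then returns the *sum* of the gradients over a long interval, with an error that does not grow with the length of the interval.

There are three technical difficulties. First, nearby queries carry little information, while distant queries are costly and biased for nonsmooth losses. Second, the exploration scale must adapt without spoiling the full-information bound. Third, one measurement error influences many later decisions, so it becomes correlated with later gradients.

Section 1 continues with the model, the results and earlier work. Section 2 gives a lower bound for players with little or no quantum memory, and Section 3 gives the algorithm. The main theorems are proved in the text, and the remaining proofs are in Appendix A.

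### 1.1 Problem Setting and Our Results

Let $K\subset\mathbb R^n$ be a known convex body and let $T\ge3$. Before the game, the adversary fixes convex losses $f_1,\dots,f_T:K\to[0,1]$ and their oracles. In round $t$ the player outputs $x_t\in K$ and then makes $k$ queries to $U_t$ or $U_t^\dagger$. The unitary $U_t$ is controlled by a point register and satisfies

$$U_t|x\rangle|0\rangle=|x\rangle\Big(\sqrt{1-f_t(x)}\,|0\rangle|\chi^0_{t,x}\rangle+\sqrt{f_t(x)}\,|1\rangle|\chi^1_{t,x}\rangle\Big),\qquad x\in K.$$

The states $\chi$ are arbitrary and unknown. This is the probability oracle of [5], and a classical use of it gives one Bernoulli sample. An exact oracle implements it, and so does a reversible circuit for any unbiased $[0,1]$-valued estimator of $f_t$. The noise is statistical: the unitary itself is applied without error.

Let $X_{t,j}$ be the point that would be seen if the point register were measured at the $j$th query of round $t$. We charge the player for the worst of its decision and its queries:

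$$\mathrm{loss}_t=\max\{\mathbb Ef_t(x_t),\mathbb Ef_t(X_{t,1}),\dots,\mathbb Ef_t(X_{t,k})\},\qquad \mathrm{regret}_T=\sum_{t=1}^T\mathrm{loss}_t-\inf_{u\in K}\sum_{t=1}^Tf_t(u).$$

A player has *coherence time* $M\in\{1,\dots,T\}$ if it keeps only classical information after every $M$th round. The case $M=T$ is unrestricted. Only queries are counted, and registers may hold real numbers, as in [6]. The notation $\tilde O$ hides powers of $\log T$.

**Result 1.** (Informal version of Theorem 2 and Corollary 1) For every integer $q\ge1$ and every regularizer, $48q$ queries per round give the regret bound of mirror descent with exact gradients, plus $\tilde O(n^4T^{1/q})$. The first term can be taken to be $O(\sqrt{nT\log T})$ in general, and $DG\sqrt T$ for $G$-Lipschitz losses on a set of Euclidean diameter $D$.

**Result 2.** (Informal version of Theorem 3) With $O(\log T)$ queries per round, the regret is $\tilde O(n^4+n^2/\alpha)$ for $\alpha$-exp-concave losses. It is $\tilde O(n^4+n^2G^2/\alpha)$ for $\alpha$-strongly convex, $G$-Lipschitz losses.

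**Result 3.** (Informal version of Theorems 1 and 3) With coherence time $M$ and $48\lceil\ln T\rceil$ queries per round, the minimax regret for $\frac18$-strongly convex, $1$-Lipschitz losses on the unit ball lies between $\tilde\Omega(\min\{T,n\sqrt{T/M}\})$ and $\tilde O(n^4\sqrt{T/M})$.

These results have two consequences.

- For long horizons, a constant number of noisy quantum evaluations gives the same leading regret bound as a gradient oracle.
- For adversarial losses with curvature, the quantum advantage in $T$ is exponential, and it disappears without quantum memory between rounds.

### 1.2 Related work

Quantum OCO was introduced in [3] and extended to exp-concave losses in [7]. Both works use high-precision oracles and have coherence time one. Noisy quantum oracles give polylogarithmic regret when the loss is *fixed*, in multi-armed and linear bandits [8, 9] and in convex bandits, where Li and Zhang [6] obtain $\tilde O(n^5)$. Drifting rewards under a variation budget are studied in [10]. We place no limit on how the losses vary.

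Classically, the minimax regret for bounded convex losses with noisy values is at most $\tilde O(n^{3/2}\sqrt T)$ [11] and, for large $T$, at least $\tilde\Omega(n^{4/3}\sqrt T)$ [12]. Even two exact values per round leave a factor $\sqrt n$ in the Lipschitz case [13]. The leading terms in Result 1 are below both of these lower bounds.

Our quantum subroutine combines the conversion of probabilities into phases [5], truncated Taylor series [14], and Fourier readout as in [4, 15]. The closest quantum precedent is the work of Hu et al. [16], who obtain a quadratic speedup for estimating a nearly common mean from changing oracles. Small phases are also accumulated in quantum oracle sketching [17].

Dyadic prefix sums come from differential privacy [18]. Agarwal and Singh [19] pad their noise to obtain additive regret overheads for linear losses. Restarting after negative regret appears in [20]. Our damped quadratic model follows the Newton methods of [21, 11], and Lemma 1(c) is a form of the regret-switching lemma of [11].

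Three ingredients are new here. The running measurements keep every query cheap (Lemma 3). Persistent errors are decoupled from nonlinear losses (Lemma 5). The restarts preserve an arbitrary mirror-descent potential (Lemma 6).

## 2 Online convex optimization with limited quantum memory

We first show what cannot be done by measuring frequently. The case $M=1$ includes all classical players, and every algorithm that finishes a quantum estimation procedure within each round.

**Theorem 1.** Let $K$ be the Euclidean unit ball. For every player with $k$ queries per round and coherence time $M$, there is an instance with $\frac18$-strongly convex, $1$-Lipschitz losses on which

$$\mathrm{regret}_T\ge\frac1{160}\min\Big\{T,\ \frac nk\sqrt{T/M}\Big\}.$$

This holds even if only the decisions $x_t$ are charged.

The proof, in Appendix A, combines a hypercube construction in the style of [2] with the quantum hybrid argument.

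## 3 Online convex optimization with noisy quantum evaluation oracles

This section proves the upper bounds. Subsection 3.1 reduces the quantum problem to a classical one, Subsection 3.2 treats general convex losses, and Subsection 3.3 treats losses with curvature.

By John's theorem, we may choose affine coordinates with $B\subseteq K\subseteq nB$, where $B$ is the unit ball. Put

$$K^-=(1-\tfrac1T)K,\qquad K^+=(1-\tfrac1{2T})K.$$

Subgradients of $f_t$ on $K^+$ have norm at most $2T$. Taking the supremum of the corresponding tangent planes extends $f_t|_{K^+}$ to a convex $2T$-Lipschitz function on $\mathbb R^n$, which we again call $f_t$. All queries will lie in $K^+$. By convexity, restricting the comparator to $K^-$ costs at most $1$ in regret.

The parameters are

$$L=C_0\ln T,\qquad \Xi=T^{1/q}\sqrt{\lceil T/M\rceil},\qquad \rho=nL^5,\qquad \kappa=nL^7,$$
$$N=nL^5\Xi,\qquad \beta\ge nNL^6,\qquad \Lambda=\beta\rho^2.$$

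Here $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$. Our additive term will be $O(\Lambda)$, so we assume $\Lambda\le T$, since otherwise the bounds are trivial. We write $\|v\|_P^2=v^\top Pv$.

### 3.1 Measuring cumulative derivatives

A *probe* is a pair $(x,P)$ with $x\in K^-$ and $P\succeq I/2$. Let $S=P^{-1/2}$ and $Z\sim\mathcal N(0,I)$. For a convex $2TL$-Lipschitz function $f$, put $F(z)=f(x+Sz)$ and

$$g=S^{-1}\mathbb E[ZF(Z)],\qquad H=S^{-1}\mathbb E[(ZZ^\top-I)F(Z)]S^{-1},\qquad \tau=\operatorname{tr}(HP^{-1}).$$

Thus $g$ and $H$ are the gradient and Hessian at $x$ of the convex function $y\mapsto\mathbb Ef(y+SZ)$. In particular $0\preceq H\preceq\tau P$. The number $\tau$ controls all the effects of smoothing.

**Lemma 1.** For every probe:

(a) $0\le\mathbb EF(Z)-f(x)\le\tau$ and $\|H\|\le2TL\|P\|^{1/2}$.

(b) If $\|y-x\|_P\le1$ and $g'\in\partial f(y)$, then $\|g'-g\|_{P^{-1}}\le44\tau$.

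(c) If $\|v\|_P\le1/L$, then for all $u\in\mathbb R^n$,
$$f(u)\ge f(x)-2\tau+\langle g+Hv,u-x\rangle-e^{-L}\|u-x\|_P.$$

Let $p_x(v)=\inf\{r>0:x+v/r\in K^+\}$ and $\bar p=\mathbb Ep_x(SZ)$. The probe is *safe* if $\bar p\le1/L$. The *penalty* of an unsafe probe is the known function $y\mapsto p_x(y-x)/\bar p$.

**Lemma 2.** If the probe is safe, then $\Pr[x+2SZ\notin K^+]\le e^{-L^2/60}$ and the unit $P$-ball about $x$ lies in $K^+$. In this case every $f_t$ has $\tau\le2$ and $\|g\|_{P^{-1}}\le89$.

If the probe is unsafe, its penalty is convex, nonnegative, $2TL$-Lipschitz, zero at $x$, and at most $L$ on $K^+$. It has $\tau=1$ and $\|g\|_{P^{-1}}\le44$.

We now define an ideal classical device. A *meter* of dimension $m$ and range $b$ is fed during consecutive rounds, and is then either read once or discarded. In each of these rounds the player uses a safe probe $(x_t,P_t)$. It also chooses a polynomial map $\phi_t:\mathbb R^n\to\mathbb R^m$ of degree at most two, with $\|\phi_t(z)\|\le b$ whenever $\|z\|\le\sqrt nL$. The reading is

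$$\sum_t\mathbb E\big[\phi_t(Z)f_t(x_t+S_tZ)\big]+\xi,\qquad \|\xi\|\le\sqrt m\,bL^3\Xi. \tag{1}$$

The error $\xi$ is drawn independently from $\mathcal N(0,b^2L^4\Xi^2I_m)$, conditioned on the stated bound. It is incurred once, however many rounds the sum contains.

**Lemma 3.** Consider a classical procedure that plays at safe probes and has at most $L$ meters open at a time. It can be simulated by a quantum player with coherence time $M$ and $48q$ queries per round, such that

$$\mathrm{loss}_t\le\mathbb E[f_t(x_t)+3\tau_t]+O(1/T).$$

The expectation on the right refers to the classical procedure.

The rest of the analysis is therefore classical.

### 3.2 General convex loss functions

Let $R$ be convex and differentiable on the interior of $K$, and let $D_R(y,x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$. The usual stability term of mirror descent is

$$\sigma_t=\sup\{\langle g',x-y\rangle-D_R(y,x):\ x,y\in K^-,\ g'\in\partial f_t(x)\}.$$

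Neither quantity depends on the choice of affine coordinates.

The algorithm proceeds in *steps*. Step $i$ has a point $x_i$, a function $\ell_i$, and the associated quantities $g_i,H_i,\tau_i$. At a safe probe, the step is a round of the game and $\ell_i$ is its loss. At an unsafe probe, the step is *virtual*: $\ell_i$ is the penalty, and no round or query is used.

Steps are grouped into *epochs*, during which $P$ and an anchor point $c$ are fixed. Epochs are grouped into *phases*. The variables $\hat\theta,\hat\tau,\hat\Delta$ estimate the following sums over the current epoch:

$$\sum_ig_i,\qquad \sum_i\tau_i,\qquad \Delta(y)=\frac1{2\kappa}\sum_i\|y-x_i\|_{H_i}^2.$$

**Algorithm 1**

**Require:** $K$, $T$, regularizer $R$, initial point $s=s_0\in K^-$, parameter $\beta$

1. (New phase.) Set $\hat Q\leftarrow\frac\beta2\|\cdot-s\|^2$, $\hat\Theta\leftarrow0$, $c\leftarrow s$.
2. (New epoch.) Set $P\leftarrow\nabla^2\hat Q/\beta$, $\hat\theta\leftarrow0$, $\hat\tau\leftarrow0$. Discard all open meters.
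3. Compute the *candidate* $x=\arg\min_{y\in K^-}\{D_R(y,s)+\hat Q(y)+\langle\hat\Theta+\hat\theta,y\rangle\}$.
4. If $T$ rounds have been played, stop.
5. If $\hat Q(x)>\Lambda$, set $s\leftarrow x$ and go to line 1.
6. If $\hat\tau\ge\beta\kappa$, the epoch is *completed*. Set $\hat\Theta\leftarrow\hat\Theta+\hat\theta$, $\hat Q\leftarrow\hat Q+\hat\Delta$, $c\leftarrow x$, and go to line 2.
7. If $(x,P)$ is safe, play the next round at $x$ and feed the meters. Otherwise take a virtual step.
8. Update $\hat\theta$ and $\hat\tau$, and go to line 3.

Virtual steps contribute exactly known terms to the estimates. The rounds are measured as follows.

*Running sums.* Number the rounds of the epoch $j=1,2,\dots$. For each level $0\le l\le\log_2T$ and each odd $a$, run two meters on the block of rounds $(a-1)2^l<j\le a2^l$. The gradient meter has $\phi(z)=z$ and range $\sqrt nL$. The trace meter has $\phi(z)=\|z\|^2-n$ and range $nL^2$.

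The blocks with $a=\lfloor j/2^l\rfloor$ odd partition the first $j$ rounds, and we add their readings. Let $\xi_{l,a}$ denote the error of a gradient meter. For each even $a\ge0$, draw an independent dummy vector $\xi_{l,a}$ with the same law, and add it whenever $a=\lfloor j/2^l\rfloor$. Multiplying by $S^{-1}$ gives the contribution to $\hat\theta$. After $j\ge1$ rounds, the error in $\hat\theta$ is

$$\varepsilon_j=S^{-1}\sum_l\xi_{l,\lfloor j/2^l\rfloor},$$

and we set $\varepsilon_0=0$. By (1), $\|\varepsilon_j\|_{P^{-1}}\le N$, and the error in $\hat\tau$ is at most $NL$.

*The quadratic.* One further meter runs through all rounds of the epoch, if there are any. It has range $4nL^2$ and uses

$$\phi_i(z)=(A,\ Ad_i,\ d_i^\top Ad_i),\qquad A=zz^\top-I,\qquad d_i=\frac{S^{-1}(x_i-c)}{L\rho}.$$

Lemma 4 ensures that $\|d_i\|\le1$. The three parts of the reading give the quadratic, linear and constant coefficients of $\hat\Delta$. The reading has error at most $8nN$, so

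$$|\hat\Delta(y)-\Delta(y)|\le\frac{4nN}{\kappa}\big(\|y-c\|_P+L\rho\big)^2\le N\big(\|y-c\|_P^2+\rho^2\big). \tag{2}$$

At most $L$ meters are open at once, so Lemma 3 applies and the query complexity is $48q$ per round.

For the analysis, fix a phase with starting point $s$. Let $Q$ be the error-free version of $\hat Q$, namely $\frac\beta2\|\cdot-s\|^2$ plus the functions $\Delta$ of the completed epochs. Let $E(y)$ be the sum of $\langle\varepsilon,y-c\rangle$ over the epochs so far, including the current one, where each epoch contributes its own anchor and its latest gradient error. Every candidate minimizes over $K^-$ the function

$$\Psi(y)=D_R(y,s)+\hat Q(y)+E(y)+\sum_i\langle g_i,y-x_i\rangle,$$

where $i$ ranges over the steps taken so far in the phase.

We need three more lemmas. The first says that the geometry is estimated accurately.

**Lemma 4.** The following hold in every phase.

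(a) There are at most $nL$ epochs. The sum of the $\tau_i$ is at most $2\beta\kappa$ in each epoch and at most $2\Lambda/L^2$ in the phase. Also $I/2\preceq P\preceq2T^6I$.

(b) At all times, $|\hat Q-Q|+|E|\le(Q+\Lambda)/L$ on $\mathbb R^n$, and

$$\big|\sqrt{Q(x)}-\sqrt{Q(y)}\big|\le\sqrt\beta\,\|x-y\|_P\le2\sqrt{Q(x)}+2\sqrt{Q(y)}. \tag{3}$$

(c) Every candidate $x$ of an epoch has $Q(x)=O(\Lambda)$ and $\|x-c\|_P=O(\rho)$. If the epoch is completed, the distance bound also holds for the first candidate of the next epoch.

After round $j$ of an epoch, $\Psi$ changes in two ways. The new linear term is added, and then $\varepsilon_{j-1}$ is replaced by $\varepsilon_j$. Let $\Gamma_j$ be the change in $\min\Psi$ caused by this replacement. The next lemma bounds the total effect independently of the length of the epoch. It is here that we need an oblivious adversary.

**Lemma 5.** Conditionally on the history before an epoch, $\mathbb E\sum_j\Gamma_j\ge-O(\Lambda/(nL^2))$.

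The last lemma converts $\Psi$ into regret. Its negative term $-Q(e)$ will pay for the restarts.

**Lemma 6.** Let $e$ be the last candidate of a phase, and take $Q$ and $\Psi$ at that moment. For every $u\in K^-$,

$$\sum_i\big(\ell_i(x_i)-\ell_i(u)\big)\le D_R(u,s)-D_R(u,e)-\Psi(e)-Q(e)+O(\Lambda/L).$$

**Theorem 2.** Let $\beta=nNL^6$. The quantum implementation of Algorithm 1 has coherence time $M$, makes $48q$ queries per round, and satisfies

$$\mathrm{regret}_T\le\max_{u\in K^-}D_R(u,s_0)+\sum_{t=1}^T\sigma_t+\tilde O\big(n^4T^{1/q}\sqrt{T/M}\big).$$

*Proof.* Fix a phase. Initially $\min\Psi=0$, and we follow the three kinds of change to this minimum.

First, step $i$ adds $\langle g_i,\cdot-x_i\rangle$. Before the step, optimality of $x_i$ gives

$$\Psi(y)\ge\Psi(x_i)+D_R(y,x_i)+\tfrac\beta2\|y-x_i\|_P^2\qquad(y\in K^-).$$

The minimum therefore falls by at most

$$\sup_{y\in K^-}\Big\{\langle g_i,x_i-y\rangle-D_R(y,x_i)-\tfrac\beta2\|y-x_i\|_P^2\Big\}\le\sigma_i+\tau_i, \tag{4}$$

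where $\sigma_i=0$ for a virtual step. To verify (4), write $g_i=g'+(g_i-g')$ with $g'\in\partial\ell_i(x_i)$, taking $g'=0$ for a penalty. The part $g'$, together with $-D_R$, contributes at most $\sigma_i$. By Lemma 1(b), the rest contributes at most $(44\tau_i)^2/(2\beta)\le\tau_i$.

Second, the errors are replaced. For an epoch, let $Y$ be $\sum_j\Gamma_j$ minus its conditional expectation given the earlier history. By Lemmas 4(a) and 5, the replacements in the phase contribute at least $\sum Y-O(\Lambda/L)$.

Third, completing an epoch adds $\hat\Delta$. The minimum changes by at least the value of $\hat\Delta$ at the new minimizer. Since $\Delta\ge0$, inequality (2) and Lemma 4(c) bound this value below by $-O(N\rho^2)$. The total over the phase is at least $-O(\Lambda/L)$.

Together with Lemma 4(a), these bounds give

$$\Psi(e)\ge-\sum_i\sigma_i+\sum Y-O(\Lambda/L).$$

We insert this into Lemma 6. There are at most $2\Lambda/L^2$ virtual steps, and each has $\ell_i(x_i)-\ell_i(u)\ge-L$. Hence

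$$\sum_{t\in\text{phase}}\big(f_t(x_t)+3\tau_t-f_t(u)-\sigma_t\big)\le D_R(u,s)-D_R(u,e)-\sum Y-Q(e)+O(\Lambda/L). \tag{5}$$

If the phase ends at line 5, then $Q(e)\ge\Lambda/2$ by Lemma 4(b). The last two terms of (5) then sum to at most $-\Lambda/4$.

This also proves termination. Each phase has boundedly many steps by Lemma 4(a). A phase with no rounds has $Y=0$ throughout, so it decreases $D_R(u,s)$ by at least $\Lambda/4$. Since $D_R(u,\cdot)$ is bounded on $K^-$, only boundedly many such phases can occur in succession.

Now sum (5) over the phases. The divergences telescope, because each phase starts where the previous one ended. Only the final phase can leave a positive error term.

Whether an epoch contains a round is determined by the history before it, and at most $T$ epochs do. So the sum of all the $Y$ is a sum of at most $T$ bounded martingale differences, and has mean zero. Therefore

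$$\mathbb E\sum_t\big(f_t(x_t)+3\tau_t\big)-\sum_tf_t(u)\le D_R(u,s_0)+\sum_t\sigma_t+O(\Lambda).$$

Lemma 3 and the identity $\Lambda=n^4L^{21}\Xi$ finish the proof. ∎

**Corollary 1.** With $M=T$ and $48q$ queries per round, one can achieve:

(a) regret $DG\sqrt T+\tilde O(n^4T^{1/q})$ for $G$-Lipschitz losses on a body of Euclidean diameter $D$;

(b) regret $O(\sqrt{nT\log T})+\tilde O(n^4T^{1/q})$ for arbitrary convex losses with values in $[0,1]$.

*Proof.* For (a), take $R=\|\cdot\|_2^2/(2\eta)$ in the original coordinates, with $\eta=D/(G\sqrt T)$. Then $D_R\le D^2/(2\eta)$ and $\sigma_t\le\eta G^2/2$.

For (b), we use standard facts about barriers [22]. The body $K$ has an $O(n)$-self-concordant barrier $\mathcal B$, whose oscillation on $K^-$ is $O(n\log(nT))$. The unit ball about $x$ in the norm $\|\cdot\|_{\nabla^2\mathcal B(x)}$ lies in $K$. Finally, $D_{\mathcal B}(y,x)\ge r-\ln(1+r)$, where $r$ is the length of $y-x$ in that norm.

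Take $R=\mathcal B/\eta$ with $\eta=\sqrt{n\ln T/T}\le1/2$, and let $s_0$ minimize $R$ on $K^-$. Then $D_R(u,s_0)=O(n\log T)/\eta$. Since $f_t\in[0,1]$, its subgradients have dual local norm at most one. Thus

$$\sigma_t\le\sup_{r\ge0}\{r-(r-\ln(1+r))/\eta\}\le\eta.\qquad∎$$

### 3.3 Strongly convex and exp-concave loss functions

When the losses have curvature, $\tau$ controls the gradient as well, and no regularizer is needed.

**Theorem 3.** Suppose that every $e^{-\alpha f_t}$ is concave on $K$. With $R=0$ and $\beta=nNL^6+L/\alpha$, the quantum implementation of Algorithm 1 satisfies

$$\mathrm{regret}_T=\tilde O\big(n^2/\alpha+n^4T^{1/q}\sqrt{T/M}\big).$$

For $\alpha$-strongly convex, $G$-Lipschitz losses, the same holds with $\alpha/G^2$ in place of $\alpha$.

*Proof.* Let $(x,P)$ be safe, and let $f=f_t$, $g'\in\partial f(x)$ and $\|w\|_P\le1$. Exp-concavity gives

$$e^{-\alpha f(x\pm w)}\le e^{-\alpha f(x)}\big(1\mp\alpha\langle g',w\rangle\big).$$

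Multiplying the two inequalities and taking logarithms yields

$$\alpha\langle g',w\rangle^2\le f(x+w)+f(x-w)-2f(x). \tag{6}$$

In the strongly convex case, the right side is at least $\alpha\|w\|_2^2$ in the original coordinates, so (6) holds with $\alpha/G^2$.

For $g_\pm\in\partial f(x\pm w)$, the right side of (6) is at most $\langle g_+-g_-,w\rangle\le88\tau$, by Lemma 1(b). Hence $\|g'\|_{P^{-1}}^2\le88\tau/\alpha$, and

$$\frac{\|g\|_{P^{-1}}^2}{2\beta}\le\frac{88\tau/\alpha+(44\tau)^2}{\beta}\le\tau.$$

So (4) holds with $\sigma_i$ replaced by zero. The proof of Theorem 2 uses $\sigma_i$ only through (4), and it applies to every $\beta\ge nNL^6$. It therefore gives regret $O(\beta\rho^2)$, as claimed. ∎

Taking $q=\lceil\ln T\rceil$ gives Result 2 and the upper bound in Result 3.

## 4 Conclusion

The equivalence between quantum values and classical gradients proposed in [3] does not depend on precise evaluations. Up to an additive term, it holds for Bernoulli oracles, with charged queries and in every mirror-descent geometry. What it then requires is quantum memory across rounds.

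Several questions remain open. Our guarantees are in expectation and against oblivious adversaries. The additive term is of lower order only when $T$ is a large polynomial in $n$, and there is a gap between $n$ and $n^4$ in Result 3. For strongly convex losses, a constant number of queries gives regret $T^\epsilon$ for any fixed $\epsilon>0$, but we do not know whether it can give polylogarithmic regret.

## A Proofs of lemmas and theorems

**Theorem 1.**

*Proof.* Let $\epsilon^2=\min\{1/n,\ 1/(k\sqrt{MT})\}$. For $w\in\{\pm1\}^n$, use in every round the loss

$$f_w(x)=\frac38+\frac18\sum_{i=1}^n\big(x_i^2-w_i\epsilon^2\sin(x_i/\epsilon)\big).$$

On $K$ it is $\frac18$-strongly convex and $1$-Lipschitz, with values in $[\frac14,\frac58]$. The $i$th summand is nonnegative when $w_ix_i\le0$, and is below $-\epsilon^2/5$ at $x_i=w_i\epsilon/2$. Since $\epsilon w/2\in K$ and each summand is minimized in $[-\epsilon/2,\epsilon/2]$,

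$$f_w(x)-\min_Kf_w\ge\frac{\epsilon^2}{40}\,\big|\{i:w_ix_i\le0\}\big|.$$

Let the oracle rotate one qubit by the angle $\arcsin\sqrt{f_w(x)}$. Flipping one sign of $w$ changes this oracle by at most $\epsilon^2/3$ in operator norm.

Fix the classical record before a block of $M$ rounds, and purify the computation within the block. For the two signs, the final states differ in norm by at most $kM\epsilon^2/3$. The two conditional laws of the new record therefore have Bhattacharyya coefficient at least $1-(kM\epsilon^2)^2/18$.

These lower bounds multiply over the at most $2T/M$ blocks. The complete records thus have coefficient at least $8/9$, and total variation distance at most $1/2$. For uniform $w$, it follows that $\Pr[w_ix_{t,i}\le0]\ge1/4$ for all $t$ and $i$. The average regret is at least $Tn\epsilon^2/160$. ∎

**Lemma 1.**

*Proof.* Gaussian integration by parts gives $H=\mathbb E[\nabla f(x+SZ)Z^\top]S^{-1}$, which implies the bound on $\|H\|$.

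For the rest, use coordinates with $x=0$ and $P=I$. Then $F$ is $4TL$-Lipschitz, $g=\mathbb E\nabla F(Z)$ and $H=\mathbb E[\nabla F(Z)Z^\top]$. Put

$$\delta(z)=F(0)-F(z)+\langle\nabla F(z),z\rangle\ge0.$$

We have $\mathbb E\delta=\tau-(\mathbb EF-F(0))$. With Jensen's inequality, this gives (a) and $\mathbb E\delta\le\tau$. Convexity also gives, for almost every $z$,

$$F(u)\ge F(0)-\delta(z)+\langle\nabla F(z),u\rangle. \tag{7}$$

Averaging (7) shows that the convex function $\varphi(u)=F(u)-F(0)+\mathbb E\delta-\langle g,u\rangle$ is nonnegative. Its Gaussian mean is $\tau$. If $\|u\|\le2$, then $\varphi\ge\varphi(u)$ on a halfspace whose boundary contains $u$, and that halfspace has Gaussian measure greater than $1/44$. So $0\le\varphi\le44\tau$ on the ball of radius two. Its subgradients on the unit ball therefore have norm at most $44\tau$, proving (b).

For (c), let $\chi$ be $\langle v,Z\rangle$ clipped to $[-1,1]$. Average (7) with the weight $1+\chi$, which lies in $[0,2]$ and has mean one. This gives

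$$F(u)\ge F(0)-2\tau+\langle g+\mathbb E[\chi\nabla F(Z)],u\rangle.$$

Finally, $\|\mathbb E[\chi\nabla F(Z)]-Hv\|\le4TLe^{-L^2/2}\le e^{-L}$. ∎

**Lemma 2.**

*Proof.* The nonnegative function $z\mapsto p_x(Sz)$ is a supremum of linear functions $\langle a,z\rangle$. Each satisfies $\|a\|/\sqrt{2\pi}=\mathbb E\langle a,Z\rangle_+\le\bar p$. For a safe probe, the function is therefore $\sqrt{2\pi}/L$-Lipschitz. This gives the claim about the unit ball, and Gaussian concentration gives the probability bound.

By convexity, $\tau\le\mathbb E[F(2Z)-F(Z)]$. The integrand is at most one outside an event of probability $e^{-L^2/60}$, and is always at most $4T\|Z\|$. Hence $\tau\le2$. Since $f_t\in[0,1]$ on the unit $P$-ball, its subgradients at $x$ have dual norm at most one. Lemma 1(b) then gives $\|g\|_{P^{-1}}\le89$.

The gauge $p_x$ is $2T$-Lipschitz, because $x+B/(2T)\subseteq K^+$. It is at most one on $K^+-x$. This gives the stated bounds on the penalty. Euler's identity for homogeneous functions gives $\tau=1$, and Lemma 1(b) with $g'=0$ bounds $g$. ∎

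**Lemma 3.**

*Proof.* *Registers.* Represent a meter by a register $y\in\mathbb R^m$ with wave function proportional to $e^{-\nu^2\|y\|^2}$, where $\nu=bL^2T^{1/q}$. Ideally, feeding it a vector $v$ multiplies the wave function by $e^{i\langle y,v\rangle}$. The law of $y$ remains $\mathcal N(0,I/(4\nu^2))$. A Fourier measurement returns the sum of the vectors fed, plus $\mathcal N(0,\nu^2I)$ noise.

After every $M$th round, measure and replace all registers, and store the outcomes unused until their meters are read. A meter consists of at most $\lceil T/M\rceil$ such pieces. On reading it, add classical Gaussian noise to bring the total variance to $\nu^2\lceil T/M\rceil$. This gives (1) without the conditioning. The conditioning changes the law of the whole run by at most $TLe^{-(L-1)^2/2}$ in total variation.

*The required phase.* Fix a round with probe $(x,P)$. Let $y=(y_r)$ list the open registers and let $\phi_r$ be their polynomial maps. Put

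$$\lambda=\tfrac12T^{-1/q},\qquad \psi(y,z)=\lambda^{-1}\sum_r\langle y_r,\phi_r(z)\rangle.$$

We must apply $e^{i\lambda a^*(y)}$, where $a^*(y)=\mathbb E[\psi(y,Z)F(Z)]$.

Let $\Omega$ be the symmetric set on which $\|z\|\le\sqrt nL$ and $x\pm Sz\in K^+$. By Lemma 2, $\Pr[Z\notin\Omega]\le e^{-L^2/100}$. Let $\bar\psi$ be $\psi$ clipped to $[-\frac12,\frac12]$ on $\Omega$, and zero off $\Omega$. Put $a(y)=\mathbb E[\bar\psi(y,Z)F(Z)]$.

For fixed $z\in\Omega$, the variable $\psi(y,z)$ is a centered Gaussian of variance at most $L^{-3}$. For every $z$, its standard deviation is $O(1+\|z\|^2)$, and $|F(z)|\le1+4T\|z\|$. Gaussian tails on $\Omega$, and Cauchy–Schwarz off $\Omega$, give

$$\mathbb E_y|a(y)-a^*(y)|^2\le T^{-4}. \tag{8}$$

*The circuit.* Controlled on $y$, let $V$ act on a fresh work register as follows.

1. Prepare $z$ with standard Gaussian law.
2. Write down the points $x\pm Sz$, using $x$ for both if $z\notin\Omega$.
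3. Query both points, obtaining bits $b_\pm$.
4. Rotate a flag qubit so that its Pauli observable $\mathsf Z$ has conditional mean $\frac12\big(b_+\bar\psi(y,z)+b_-\bar\psi(y,-z)\big)$.

Then $W=V^\dagger\mathsf ZV$ satisfies $W^2=I$ and $\langle0|W|0\rangle=a(y)$. A controlled $W$ costs four queries, since only $\mathsf Z$ needs a control.

Take $d=4q$ work registers, with operators $W_1,\dots,W_d$. Consider the unitaries $i^jW_1\cdots W_j$ with weights $\lambda^j/j!$, for $0\le j\le d$. Add $I$ and $-I$ with equal weights, so that the total weight is two. Let $\mathcal U$ prepare an index register with these weights divided by two as probabilities, apply the indexed unitary, and undo the preparation. It uses each controlled $W_j$ once, and

$$\langle0|\mathcal U|0\rangle=\zeta/2,\qquad \zeta=\sum_{j\le d}\frac{(i\lambda a)^j}{j!}=e^{i\lambda a}+O(T^{-4}).$$

With $\mathcal R=I-2|0\rangle\langle0|$, direct multiplication gives

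$$\langle0|(-\mathcal U\mathcal R\mathcal U^\dagger\mathcal R\mathcal U)|0\rangle=\tfrac12(3-|\zeta|^2)\zeta=e^{i\lambda a}+O(T^{-4}).$$

This circuit makes $12d=48q$ queries and maps $|0\rangle$ to within $O(T^{-2})$ of $e^{i\lambda a}|0\rangle$. By (8) and a hybrid argument over the rounds, the actual and ideal records are at total variation distance $O(1/T)$.

If the actual readings make the classical procedure undefined, or make it exceed its worst-case number of steps, the player uses a fixed point from then on. This has probability $O(1/T)$.

*The loss of a query.* Fix $y$ and the classical history. Between uses of its operator $W$, each work register is supported on $\operatorname{span}\{|0\rangle,W|0\rangle\}$, because the controlled operators $W_j$ and the reflection $\mathcal R$ preserve the tensor product of these spans. After $V$, the register is therefore supported on the span of the two flag components of $V|0\rangle$.

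Queries and flag operations do not change the law of $z$. So at every query, this law is a mixture of the two conditional laws given the flag. Their densities relative to the Gaussian are

$$\frac{1\pm\eta(z)}{1\pm a},\qquad \eta(z)=\tfrac12\big(F(z)\bar\psi(y,z)+F(-z)\bar\psi(y,-z)\big).$$

Both densities are even and at most three. Since $\frac12(F(z)+F(-z))\ge F(0)$, the expected loss of the query is at most

$$F(0)+3(\mathbb EF-F(0))\le f_t(x)+3\tau.$$

The last expression is at most seven, so passing to the ideal law changes its expectation by $O(1/T)$. ∎

**Lemma 4.**

*Proof.* We use the following fact, which follows by taking central differences:

(∗) A quadratic bounded in absolute value by $A$ on a ball of radius $\rho$ has a gradient of dual norm at most $A/\rho$ at the center.

We induct over the first $nL$ epochs. The hypotheses at the start of an epoch are that $|\hat Q-Q|\le(Q+\Lambda)/L$ and $Q(c)\le38\Lambda$. Both hold initially.

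*Norms.* Comparing growth at infinity gives

$$(1-1/L)\nabla^2Q\preceq\beta P\preceq(1+1/L)\nabla^2Q.$$

In particular $P\succeq I/2$. Since $\sqrt Q$ is the Euclidean norm of an affine map, (3) follows from the triangle inequality.

Call a candidate *accepted* if $\hat Q(x)\le\Lambda$. It then has $Q(x)\le2\Lambda$. By (3), accepted candidates are within $P$-distance $6\rho$ of one another and $16\rho$ of $c$. Steps occur only at accepted candidates, so $\|d_i\|\le1$ and (2) is valid.

*Traces.* Each step has $\tau_i\le2$, and $\hat\tau$ has error at most $NL$. The trace sum of the epoch is therefore at most $2\beta\kappa$, and it is at least $\beta\kappa/2$ if the epoch is completed.

The next anchor $c'$ is an accepted candidate. Since $H_i\preceq\tau_iP$,

$$\Delta(c')\le36\Lambda,\qquad \|\nabla\Delta(c')\|_{P^{-1}}\le12\beta\rho. \tag{9}$$

Hence $(Q+\Delta)(c')\le38\Lambda$, which is the second hypothesis for the next epoch.

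*Errors.* By (2) and (3), this epoch contributes to $|\hat Q-Q|+|E|$ at most

$$2N\big(\|y-c\|_P^2+\rho^2\big)=O(N/\beta)\,(Q(y)+\Lambda).$$

The function $Q$ only increases, and $nLN/\beta\le L^{-5}$. Summing over the epochs proves (b) and the first hypothesis. In particular, the next matrix satisfies $P'\succeq P/2$.

*Candidates.* The first candidate of the phase is $s$. A step changes the linear part of the objective by at most $89+2N\le\beta$ in dual norm. By $\beta$-strong convexity, the following candidate is within distance one of an accepted candidate.

Completing the epoch adds $\hat\Delta$ to an objective minimized by $c'$. By (2), (9) and (∗), $\|\nabla\hat\Delta(c')\|_{P^{-1}}=O(\beta\rho)$. The new objective is $\beta$-strongly convex in the $P'$-norm. Its minimizer is therefore within $O(\rho)$ of $c'$ in that norm, and hence also in the $P$-norm. With (3), this proves (c).

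*Number of epochs.* Completing an epoch multiplies $\det\nabla^2Q$ by at least

$$1+\kappa^{-1}\sum_i\operatorname{tr}\big((\nabla^2Q)^{-1}H_i\big)\ge5/4.$$

Let $a_r=\|\nabla^2Q\|/\beta$ after $r$ completed epochs, so $a_0=1$. An epoch has at most $T+2\beta\kappa\le2T$ steps, so Lemma 1(a) gives $a_{r+1}\le a_r+T^2\sqrt{a_r}$. Thus $a_r\le T^6$ for $r\le nL\le T$.

It follows that $(5/4)^r\le T^{6n}$, so $r\le27n\ln T<nL-1$. The induction therefore covers the whole phase. Since $2nL\beta\kappa=2\Lambda/L^2$, part (a) follows. ∎

**Lemma 5.**

*Proof.* Use coordinates with $P=I$ and $c=0$. Let $\Psi_0$ be $\Psi$ at the start of the epoch, and define

$$\Phi(\theta)=\min_{y\in K^-}\{\Psi_0(y)+\langle\theta,y\rangle\}.$$

The minimizer $x(\theta)=\nabla\Phi(\theta)$ is $1/\beta$-Lipschitz.

Condition on the errors of all trace meters. Sample the whole independent array $(\xi_{l,a})$ in advance, so that $\varepsilon_j$ is defined for every $j\le T$. Let $J$ be the number of rounds in the epoch. For $j\le J$, let $\theta_j$ be the exact sum of the $g_i$ in the epoch through round $j$, including virtual steps. Then

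$$\Gamma_j=\gamma_j(\theta_j),\qquad\text{where}\quad \gamma_j(\theta)=\Phi(\theta+\varepsilon_j)-\Phi(\theta+\varepsilon_{j-1}).$$

Call $\theta$ *central* if $\|x(\theta)\|\le L\rho$. Since $x(\theta_j+\varepsilon_j)$ is a candidate, Lemma 4(c) gives $\|x(\theta_j)\|=O(\rho)$. So each $\theta_j$ is central. Integrating $\nabla\Phi$ along a segment gives

$$|\gamma_j(\theta)|\le3NL\rho\ \text{ for central }\theta,\qquad |\gamma_j(\theta)-\gamma_j(\theta')|\le\frac{2N}\beta\|\theta-\theta'\|. \tag{10}$$

*Predicting $\theta_j$.* Suppose $j\le T$ is not a power of two, counting $1$ as a power of two. Let $2^v$ be the largest power of two dividing $j$, and put $j^-=j-2^v\ge1$.

On the event $J\ge j^-$, start from $\vartheta=\theta_{j^-}$. For the losses $f$ of rounds $j^-+1,\dots,j$ in turn, apply the error-free update

$$\vartheta\leftarrow\vartheta+\nabla f(x(\vartheta)).$$

Here $\nabla f$ is the subgradient of least norm, and losses beyond the horizon are zero. This run takes no virtual steps and ignores the end of the epoch. It is well defined because the losses were fixed in advance. Let $\bar\theta_j$ be the result if it is central, and $\theta_{j^-}$ otherwise.

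The event $J\ge j^-$ and the vector $\bar\theta_j$ are determined by $\varepsilon_0,\dots,\varepsilon_{j^--1}$. At a level $l\le v$, these errors involve only indices $a\le j/2^l-2$. Now exchange $\xi_{l,j/2^l-1}$ with $\xi_{l,j/2^l}$ for every $l\le v$. This preserves the law of the array, fixes the event and the vector, and swaps $\varepsilon_{j-1}$ with $\varepsilon_j$. Consequently

$$\mathbb E\big[\mathbf 1\{J\ge j^-\}\,\gamma_j(\bar\theta_j)\big]=0. \tag{11}$$

*Accuracy of the prediction.* For such $j$ with $j\le J$, let $\omega_j$ be the sum of the $\tau_i$ over the steps after round $j^-$, up to and including round $j$. We claim that

$$|\gamma_j(\theta_j)-\gamma_j(\bar\theta_j)|\le600NL\rho\,\omega_j/\beta. \tag{12}$$

If $\omega_j\ge\beta/100$, this follows from the first bound in (10).

Otherwise, we show by induction over the steps that the actual gradient sum differs from $\vartheta$ by at most $44$ times the trace accumulated since round $j^-$. A virtual step adds at most $44\tau_i$ to the difference, by Lemma 2. In a round, the actual point and $x(\vartheta)$ are within distance $(44\omega_j+N)/\beta\le1$. By Lemma 1(b), the two increments then differ by at most $44\tau_i$.

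At the end, $\|\vartheta-\theta_j\|\le44\omega_j\le\beta$. Hence $\vartheta$ is central and equals $\bar\theta_j$. The second bound in (10) now gives (12).

*Summation.* Compare $\sum_{j\le J}\Gamma_j$ with the sum of the variables in (11). The unmatched indices are the powers of two and the indices with $j^-\le J<j$. There is at most one of each kind per level, so by (10) they contribute $O(NL^2\rho)$.

Each step is counted in at most one $\omega_j$ per level, so $\sum_j\omega_j\le2L\beta\kappa$. By (12), the two sums differ by at most

$$O(NL^2\rho\kappa)=O(NL^4\rho^2)=O(\Lambda/(nL^2)).$$

Taking expectations and using (11) proves the lemma. ∎

**Lemma 6.**

*Proof.* Let $\tilde Q=\hat Q+E$, which is convex, and let $A$ be its tangent affine function at $e$. Optimality of $e$ says that $\langle\nabla\Psi(e),u-e\rangle\ge0$. Equivalently,

$$\sum_i\langle g_i,u-x_i\rangle+A(u)\ge\Psi(e)-D_R(u,s)+D_R(u,e). \tag{13}$$

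Define $e'\in\mathbb R^n$ by $\nabla Q(e')=\nabla\tilde Q(e)$. By Lemma 4, $|\tilde Q-Q|=O(\Lambda/L)$ on the $P$-ball of radius $\rho$ about $e$. Fact (∗) gives $\|\nabla(\tilde Q-Q)(e)\|_{P^{-1}}=O(\beta\rho/L)$. Hence $\|e'-e\|_P=O(\rho/L)$, and by (3),

$$Q(e')=Q(e)+O(\Lambda/L),\qquad A(e')\le\tilde Q(e')\le Q(e')+O(\Lambda/L). \tag{14}$$

Let $i$ be a step of a completed epoch, with matrix $P_i$. The function $Q$ of that epoch is at most the final $Q$, so (3) gives $\|e'-x_i\|_{P_i}=O(\rho)\le\kappa/L$. We may therefore apply Lemma 1(c) with $v=(e'-x_i)/\kappa$. For steps of the last epoch we apply it with $v=0$.

The phase has at most $2T$ steps, and $P_i\preceq2T^6I$, so the terms containing $e^{-L}$ total at most one. Summing and using Lemma 4(a),

$$\sum_i\big(\ell_i(u)-\ell_i(x_i)\big)\ge\sum_i\langle g_i,u-x_i\rangle+\frac1\kappa\sum_{i\text{ in completed epochs}}\langle H_i(e'-x_i),u-x_i\rangle-O(\Lambda/L). \tag{15}$$

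By the definition of $Q$, the middle term on the right equals

$$2Q(e')+\langle\nabla Q(e'),u-e'\rangle-\beta\langle e'-s,u-s\rangle.$$

The second summand is $A(u)-A(e')$, by the choice of $e'$. The third has absolute value $O(\beta\rho n)=O(\Lambda/L)$, because $\frac\beta2\|e'-s\|^2\le Q(e')=O(\Lambda)$ and $\|u-s\|\le2n$.

By (14), the middle term of (15) is therefore at least $A(u)+Q(e)-O(\Lambda/L)$. Combining (15) with (13) proves the lemma. ∎
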